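# A Short Proof of Almost Global Asymptotic Tracking on Homogeneous Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Welde and Kumar constructed a tracking controller for fully-actuated mechanical systems on homogeneous Riemannian manifolds. Given a navigation function (with compact sublevel sets) and a lift of the reference with bounded body velocity, it achieves almost global tracking and local exponential convergence. We give a short, self-contained proof of their theorem. One inequality for one quadratic form, applied to the difference of two solutions, shows both that the desired equilibrium is exponentially stable and that every other equilibrium attracts only a null set. The proof uses no stable manifold theorem, eigenvalue analysis, parallel transport estimate, or prior stability theorem for mechanical systems. It also shows that almost global tracking persists when the body velocity grows subexponentially.

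## I. Introduction

The configuration of a satellite or aerial robot often lies in a sphere or a Lie group, where topology can prevent a smooth controller from succeeding at every initial state. The natural goal is then *almost global* tracking, in which the exceptional initial states form a negligible set.

A common strategy is to make a tracking error behave like a damped mechanical system. Koditschek [1] showed that such a system is almost globally asymptotically stable when its potential is a navigation function. Maithripala, Berg, and Dayawansa [2] used this strategy for tracking on Lie groups, and Nayak and Banavar [3] used it on compact manifolds, subject to a solvability condition on the inputs. Building on the kinematic error of [4], Welde and Kumar [5, Thm. 1] obtained a controller for homogeneous Riemannian manifolds.

Their proof, the only one we know, derives the error dynamics and then invokes three outside results. These are [1, Thm. 2] for almost global convergence, [6, Thm. 6.45] for exponential stability, and a parallel transport inequality [7, II.A.2] for the return from the error to the state. The first carries most of the weight. The standard route to such a statement is to show that the equilibria are hyperbolic and apply the stable manifold theorem (see, *e.g.*, [8, proof of Thm. 1, Step 4] for the latter step). This suggests a question:

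> *Can the exceptional initial states be shown to be negligible without constructing the manifolds on which they lie?*

In this work, we show that they can. Near a critical point other than the minimum, the states whose solutions stay nearby meet each line in a suitable direction at most once. They therefore form a null set, by Fubini's theorem. At the minimum, the same inequality gives exponential stability. We also shorten the two geometric steps: the error dynamics follow from the ordinary chain rule, and the return to the state follows from one triangle inequality.

The controller and the tracking error are those of [5]. The quadratic form is Chetaev's modified energy (see [9]), and evaluating a quadratic form on the difference of two orbits is the cone method of hyperbolic dynamics [10], [11]. Our contribution is to combine these classical devices into an elementary proof of the whole theorem.

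## II. Mathematical Background

Manifolds are smooth, second countable, and without boundary, and all given maps are smooth. Besides calculus and the existence of smooth local flows, we use three textbook facts.

- At the center of Riemannian normal coordinates, the metric is the identity matrix and the Christoffel symbols vanish. Covariant derivatives there are thus ordinary derivatives [12, Ch. 5].
- Isometries preserve covariant derivatives along curves [12, Ch. 5].
- A forward orbit contained in a compact set exists for all forward time and approaches its $\omega$-limit set, which is nonempty, connected, and invariant [13, Ch. 6].

### A. Homogeneous Riemannian Manifolds

**Definition 1.** A *homogeneous Riemannian manifold* $(Q,\Phi,\kappa)$ is a Riemannian manifold $(Q,\kappa)$ with a transitive left action $\Phi:G\times Q\to Q$ of a Lie group by isometries $\Phi_g=\Phi(g,\cdot)$.

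We write $\nabla$ for the Levi-Civita connection and $\kappa^\flat:TQ\to T^*Q$ for the map $w\mapsto\kappa(w,\cdot)$, whose inverse is $\kappa^\sharp$. Fix any norm on the Lie algebra $\mathfrak g$. Each $\eta\in\mathfrak g$ generates a vector field $\eta_Q(p)=\frac{\mathrm d}{\mathrm ds}\big|_{s=0}\Phi(\exp(s\eta),p)$, which depends linearly on $\eta$.

The *Sasaki metric* on $TQ$ gives a path $Y$, lying over a path $\gamma$ in $Q$, the speed

$$
\big(|\gamma'|^2+|\nabla_{\gamma'}Y|^2\big)^{1/2}. \tag{1}
$$

Its distance is denoted $\operatorname{dist}_{TQ}$. By (1), each $\mathrm d\Phi_g$ is an isometry of $TQ$.

### B. Navigation Functions

Fix an origin $0_Q\in Q$, and let $0_{TQ}$ be the zero vector at $0_Q$.

**Definition 2.** A $0_Q$-*navigation function* is a proper function $P:Q\to\mathbb R$ whose critical points are nondegenerate and whose only local minimizer is $0_Q$.

As in [8], *proper* means that sublevel sets are compact. Remark 1 shows that the theorem requires this meaning. The critical points of $P$ are isolated, and hence countable. The Hessian is positive definite at $0_Q$ and has a negative direction at every other critical point.

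### C. Fully-Actuated Mechanical Systems

**Definition 3.** A *fully-actuated mechanical system* on $(Q,\Phi,\kappa)$ has state $\dot q\in TQ$, input $f_q\in T_q^*Q$, and equation of motion

$$
\nabla_{\dot q}\dot q=\kappa^\sharp(f_q). \tag{2}
$$

A policy $f_q(t,\dot q)$ achieves *almost global asymptotic tracking* of $q_d:\mathbb R\to Q$ if, for every $t_0$, we have $\operatorname{dist}_{TQ}(\dot q(t),\dot q_d(t))\to0$ as $t\to\infty$ for all $\dot q(t_0)$ in a residual set of full measure.

## III. The State-Valued Tracking Error

**Definition 4** (see [4], [5]). A $0_Q$-*lift* of $q_d$ is a curve $g_d:\mathbb R\to G$ with $\Phi(g_d,0_Q)=q_d$. Its *body velocity* is $\xi(t)=\frac{\mathrm d}{\mathrm dr}\big|_{r=t}\,g_d(t)^{-1}g_d(r)\in\mathfrak g$. The *configuration error* of a curve $q$ is $e=\Phi(g_d^{-1},q)$, and its *state error* is $\dot e$.

For $\eta\in\mathfrak g$, let $\Sigma_\eta:TQ\to TQ$ send $w\in T_pQ$ to $w+\eta_Q(p)$. Its inverse is $\Sigma_{-\eta}$. Differentiating $q=\Phi(g_d,e)$ and $q_d=\Phi(g_d,0_Q)$ gives

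$$
\dot q=\Theta_t(\dot e),\qquad \dot q_d=\Theta_t(0_{TQ}),\qquad\text{where }\ \Theta_t=\mathrm d\Phi_{g_d(t)}\circ\Sigma_{\xi(t)}. \tag{3}
$$

Thus the error and the state are related by a diffeomorphism, namely a shift followed by an isometry. This lets us compare the two distances

$$
d_e(t)=\operatorname{dist}_{TQ}\big(\dot e(t),0_{TQ}\big),\qquad d_q(t)=\operatorname{dist}_{TQ}\big(\dot q(t),\dot q_d(t)\big).
$$

**Proposition 1.** *There are constants $\delta,C>0$, independent of the curves and of $t$, such that if either of $d_e(t)$ and $d_q(t)$ is less than $\delta$, then the other is at most $1+C|\xi(t)|$ times as large.*

*Proof.* Choose $\delta$ so that the closed $\delta$-ball about $0_Q$ is compact. By bilinearity, there is a $C$ with $|\nabla_w\eta_Q|\le C|\eta||w|$ for all $\eta\in\mathfrak g$ and all vectors $w$ based in this ball.

A path $Y$ of length less than $\delta$ with an endpoint over $0_Q$ lies over the ball. Applying $\Sigma_{\pm\xi}$ leaves its base path $\gamma$ unchanged and adds $\pm\nabla_{\gamma'}\xi_Q$ to $\nabla_{\gamma'}Y$. By (1) and the triangle inequality, its length grows by a factor of at most $1+C|\xi|$. Since $d_q=\operatorname{dist}_{TQ}(\Sigma_\xi\dot e,\Sigma_\xi0_{TQ})$ by (3), taking the infimum over paths gives both bounds. ∎

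## IV. Almost Global Asymptotic Tracking

We say that a distance $d$ *converges locally exponentially* if there are constants $\delta_0,\mu>0$ and $M\ge1$ such that, for every solution and every $t_0$,

$$
d(t_0)<\delta_0\quad\Longrightarrow\quad d(t)\le M\exp\big(-\mu(t-t_0)\big)\,d(t_0)\ \text{ for all }t\ge t_0. \tag{4}
$$

**Theorem 1** (Welde and Kumar [5]). *Let $q_d$ be a reference for the system (2) on $(Q,\Phi,\kappa)$, and let $g_d$ be any $0_Q$-lift of $q_d$ with bounded body velocity. Take any $0_Q$-navigation function $P$ and any Riemannian metric $\nu$ on $Q$. To a fixed state $\dot q\in T_qQ$, associate the curve $e^q(r)=\Phi_{g_d(r)}^{-1}(q)$ and the vector field $X^{\dot q}(r)=\mathrm d\Phi_{g_d(r)}^{-1}(\dot q)$ along it. Then the policy*

$$
f_q(t,\dot q)=-\mathrm d\Phi^*_{g_d(t)^{-1}}\Big(\mathrm dP(e)+\nu^\flat(\dot e)+\kappa^\flat\big(\nabla_{\dot e^q}(\dot e^q+2X^{\dot q})(t)\big)\Big), \tag{5}
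$$

*in which $\dot e=\Theta_t^{-1}(\dot q)$, achieves almost global asymptotic tracking of $q_d$. Moreover, both $d_e$ and $d_q$ converge locally exponentially.*

*Proof.* **Step 1: The error dynamics.** As in [5], let $E(r,s)=\Phi_{g_d(r)}^{-1}(q(s))$, so that $e(t)=E(t,t)$. Fix $t$ and use normal coordinates centered at $e(t)$. The chain rule gives $\ddot e=E_{rr}+2E_{rs}+E_{ss}$ at $(t,t)$, and each term is a covariant derivative because we are at the center.

Now $E(\cdot,t)=e^q$ and $E_s(\cdot,t)=X^{\dot q}$, while $E(t,\cdot)$ is the image of the curve $q$ under a fixed isometry. With $J=\mathrm d\Phi_{g_d(t)^{-1}}$, the chain rule therefore reads

$$
\nabla_{\dot e}\dot e=\nabla_{\dot e^q}(\dot e^q+2X^{\dot q})+J\,\nabla_{\dot q}\dot q .
$$

Since $J$ is a linear isometry, $J\kappa^\sharp J^*=\kappa^\sharp$. Hence $q$ solves (2) under the policy (5) if and only if

$$
\nabla_{\dot e}\dot e=-\kappa^\sharp\big(\mathrm dP(e)+\nu^\flat(\dot e)\big). \tag{6}
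$$

**Step 2: Every solution comes to rest.** Along (6), the energy $h=\frac12|\dot e|^2+P(e)$ satisfies $\dot h=-\nu(\dot e,\dot e)\le0$. Its sublevel sets are compact, so the flow $\varphi_t$ of (6) is defined on all of $TQ$ for $t\ge0$.

Along any orbit, $h$ converges, so it is constant on the $\omega$-limit set. A solution in that set thus has zero velocity, and then $\mathrm dP(e)=0$ by (6). The limit set is connected and the critical points are isolated. Hence each solution converges to the zero vector over a single critical point.

**Step 3: One inequality at each critical point.** Take normal coordinates $x$ at a critical point, and put $z=(x,v)$ with $v=\dot x$. The Christoffel terms are quadratic in $v$, so (6) becomes $\dot z=F(z)$, where $F(0)=0$ and the derivative of $F$ at $0$ is

$$
A(x,v)=(v,\,-Hx-Dv).
$$

Here the Hessian $H$ of $P$ is symmetric and invertible, and the matrix $D$ of $\nu$ is symmetric and positive definite. Define

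$$
W(z)=|v|^2+x^{\mathrm T}Hx+2\varepsilon\,v^{\mathrm T}Hx .
$$

Then

$$
\begin{aligned}
\mathrm dW_z(Az)&=-2v^{\mathrm T}Dv+2\varepsilon\,v^{\mathrm T}Hv-2\varepsilon\,(Hx+Dv)^{\mathrm T}Hx\\
&=-v^{\mathrm T}(2D-2\varepsilon H-\varepsilon D^2)v-\varepsilon|Hx|^2-\varepsilon|Hx+Dv|^2 .
\end{aligned}
$$

Fix $\varepsilon>0$ so small that $2D-2\varepsilon H-\varepsilon D^2$ is positive definite, and that $W$ is positive definite if $H$ is. Since $H$ is invertible, $\mathrm dW_z(Az)\le-2c|z|^2$ for some $c>0$.

By the mean value inequality, $F(z_1)-F(z_2)=A(z_1-z_2)+o(|z_1-z_2|)$ as $z_1,z_2\to0$. So there is a closed coordinate ball $B$ about $0$ such that, while two solutions $z_1,z_2$ remain in $B$,

$$
\frac{\mathrm d}{\mathrm dt}W(z_1-z_2)\le-c\,|z_1-z_2|^2\le-\lambda\,\big|W(z_1-z_2)\big|, \tag{7}
$$

where $\lambda=c/\max_{|z|=1}|W(z)|$. Thus positive values of $W$ decay exponentially, and negative values grow exponentially in magnitude.

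**Step 4: The minimum.** At $0_Q$, the form $W$ is positive definite. Take $z_2\equiv0$ in (7). A solution starting in $B$ with $W<\min_{\partial B}W$ can never reach $\partial B$, and it satisfies $W(z(t))\le\exp(-\lambda t)\,W(z(0))$. Near $0_{TQ}$, the functions $\sqrt W$ and $\operatorname{dist}_{TQ}(\cdot,0_{TQ})$ are both comparable to $|z|$. Since (6) is autonomous, (4) holds for $d_e$.

In particular, the basin of attraction $S$ of $0_{TQ}$ contains an open neighborhood $U$ of $0_{TQ}$. Hence $S=\bigcup_{t\ge0}\varphi_t^{-1}(U)$ is open.

**Step 5: The other critical points.** At any other critical point, choose $u$ with $u^{\mathrm T}Hu<0$. Let $K=\bigcap_{t\ge0}\varphi_t^{-1}(B)$ be the closed set of states whose forward orbits stay in $B$.

Suppose two distinct points of $K$ differ by $(su,0)$. Their solutions start with $W(z_1-z_2)=s^2u^{\mathrm T}Hu<0$, so (7) forces $W(z_1-z_2)\to-\infty$. This is impossible, since $B$ is bounded. Therefore *each line parallel to $(u,0)$ meets $K$ at most once*, and $K$ is null by Fubini's theorem.

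Every state attracted to this equilibrium lies in $\bigcup_{k\in\mathbb N}\varphi_k^{-1}(K)$. This set is null, because each $\varphi_k$ is a diffeomorphism onto an open set. There are countably many critical points, so Step 2 shows that $S$ has full measure. In particular, $S$ is dense.

**Step 6: Return to the state.** For each $t_0$, the set $\Theta_{t_0}(S)$ is open, dense, and of full measure, since $\Theta_{t_0}$ is a diffeomorphism. If $\dot q(t_0)$ lies in it, then $d_e\to0$. With $L=1+C\sup_t|\xi(t)|$, Proposition 1 gives $d_q\le Ld_e$ for large $t$, so $d_q\to0$.

Finally, let $\delta_0,\mu,M$ be the constants in (4) for $d_e$, and suppose $d_q(t_0)<\min(\delta,\delta_0)/(LM)$. Proposition 1 gives $d_e(t_0)\le Ld_q(t_0)$, so (4) applies and keeps $d_e$ below $\delta$. Using Proposition 1 again,

$$
d_q(t)\le L\,d_e(t)\le L^2M\exp\big(-\mu(t-t_0)\big)\,d_q(t_0)\qquad\text{for all }t\ge t_0. \qquad ∎
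$$

**Remark 1** (Properness). The word "proper" can also mean that preimages of compact sets are compact. The additional potentials admitted by that convention are unbounded below, such as $x^3-3x$ on $\mathbb R$, and the theorem fails for each of them. Indeed, $\{h<P(0_Q)\}$ is then a nonempty open set. Solutions of (6) starting there satisfy $P(e(t))\le h(t_0)<P(0_Q)$, so $\operatorname{dist}_Q(q,q_d)=\operatorname{dist}_Q(e,0_Q)$ cannot tend to zero. Our convention therefore loses no case.

## V. Application to Unbounded Reference Velocities

The bound on $\xi$ was used only in Step 6, and Proposition 1 depends linearly on $|\xi|$. This gives an extension at no further cost.

**Corollary 1.** *In Theorem 1, replace boundedness of $\xi$ by the assumption that $|\xi(t)|\exp(-\sigma t)\to0$ as $t\to\infty$ for every $\sigma>0$. Then (5) still achieves almost global asymptotic tracking, and $d_e$ still converges locally exponentially.*

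*Proof.* Steps 1–5 are unchanged. If $\dot q(t_0)\in\Theta_{t_0}(S)$, then $d_e$ eventually falls below $\delta_0$, so $d_e(t)=O(\exp(-\mu t))$. For large $t$, Proposition 1 gives $d_q(t)\le(1+C|\xi(t)|)\,d_e(t)$, which tends to zero. ∎

**Example 1** (An Accelerating Reference on the Sphere). Let $SO(3)$ act on the round sphere $\mathbb S^2\subset\mathbb R^3$, and take $P(p)=-0_Q^{\mathrm T}p$. Let $g_d(t)=\exp(t^2\Omega)$, where $\Omega$ is skew-symmetric and $\Omega\,0_Q\ne0$. The reference $q_d=g_d\,0_Q$ has unbounded speed, so by (3) none of its lifts has bounded body velocity. Corollary 1 nevertheless applies, since $\xi(t)=2t\Omega$.

## VI. Discussion

The policy (5) was designed in [5] to produce the error dynamics (6), and we keep that reduction. Step 2 is the usual LaSalle argument with the total energy (cf. [1]). The other ingredients compare as follows.

| Task | Proof in [5] | Present proof |
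|---|---|---|
| Error dynamics | Lemma on families of curves, proved with Christoffel symbols | Chain rule at the center of normal coordinates |
| Almost global convergence | Cited from [1, Thm. 2] | Inequality (7) with $W<0$, and Fubini's theorem |
| Exponential stability | Cited from [6, Thm. 6.45] | The same inequality with $W>0$ |
| Return to the state | Cited inequality [7], shortest geodesics, equivariance of parallel transport, and an operator norm limit | Triangle inequality in (1) |

The main saving is in Step 5. A stable manifold theorem asserts that the trapped states form a graph, which involves existence, uniqueness, and regularity. Recent work on saddle avoidance by Mușat and Boumal [14], in a nonautonomous setting, needs only Lipschitz graphs but still constructs them. For a null set, uniqueness along each line is enough, and this is the easy part of the cone method [11]. For mechanical systems, Chetaev's form supplies the cone explicitly, so no stable or unstable subspace has to be found. Energies with a cross term are also a familiar route to exponential stability [15], which explains why one calculation serves at every critical point.

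## VII. Conclusion

We have proved the tracking theorem of Welde and Kumar under its original hypotheses, including the stability results that its earlier proof cited. Energy decay brings every error trajectory to rest, and inequality (7) shows that almost every one comes to rest at the origin, at an exponential rate. A direct comparison of lengths carries this conclusion back to the state, and it yields almost global tracking even when the body velocity of the lift grows subexponentially.
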